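# Risk-Sensitive Bahncard Problems over Long Horizons: Asymptotically Tight Competitive and Learning-Augmented Lower Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Peak charges recur in every billing cycle, and Bahncards expire. An algorithm that faces the same decision repeatedly can hedge one bill against another, so single-cycle analysis does not show how far its tail cost can be reduced. We determine this limit for the CVaR$_\delta$-competitive ratio against an oblivious adversary, as the offline cost $n$ grows. We treat both repeated cycles of the permanent-discount Bahncard problem and Fleischer's problem with expiring cards. We give (1) an explicit family of algorithms with a guarantee on every input; (2) a lower bound for *all* randomized algorithms that matches it up to $o(1)$, uniformly in $\delta$, and locates the exact exponential scale of $1-\delta$ at which randomization stops helping; and (3) for repeated cycles with predictions, known $n$, and consistency required in each cycle, a formula for the optimal limiting CVaR-robustness in terms of the risk-neutral trade-off.

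## 1. INTRODUCTION

In peak-aware energy scheduling, an operator either generates power locally or pays a peak charge to use cheaper grid power for the rest of the billing cycle [15]. For an indivisible unit load and a constant spot price, each cycle is a Bahncard problem with a permanent discount factor $\beta$. The optimal deterministic ratio is $2-\beta$, and the optimal expected ratio is $e/(e-1+\beta)$. Both values persist when cards expire [9, 11].

Several papers control the tail of the cost in rent-or-buy problems [5, 6, 8]. Christianson et al. [5] introduced the CVaR$_\delta$-competitive ratio and showed that its optimum for ski rental is $2-2^{-\Theta(1/(1-\delta))}$. Himmelreich, Christianson, and Wierman [10] studied it for one Bahncard cycle. They gave closed-form algorithms, algorithms defined by delay differential equations, and a $(1+\Theta(\lambda))$-consistent algorithm with CVaR-robustness $\Theta(1/\lambda)$.

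These results concern a single decision. Basiak et al. [3] point out that lower bounds become much harder once an algorithm can adapt to the input, and their bounds for TCP acknowledgment under a worst-case constraint leave a gap. On long inputs, the closest work is by Komm et al. [12]. For a broad class of problems, they attain the expected ratio up to a factor $1+\varepsilon$ and an additive constant, with failure probability polynomially small in the offline cost. They do not determine the best ratio at a given tail probability.

We therefore ask two questions: *how far can the guarantees of [10] be improved by hedging over time*, and *how much does risk sensitivity then add to the price of trusting predictions*? The difficulty is that an algorithm sees its own past costs and can react to bad luck, while the adversary must fix the input in advance. Our adversary conditions on successive events in the algorithm's random seed. It uses Blackwell's approachability argument [4] to balance the cost that these events force against the probability that they consume. We also borrow exponential tilting from large deviations [7], and the form of the online primal-dual analysis of the Bahncard problem [2].

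## 2. BACKGROUND

We first recall the risk measure [13], and then define the two models.

**Definition 2.1.** *For $\delta\in[0,1)$, let $\mathrm{CVaR}_\delta[Y]=\frac1{1-\delta}\int_\delta^1F_Y^{-1}(p)\,dp$. Throughout, $L:=\ln\frac1{1-\delta}$.*

CVaR is monotone, commutes with increasing affine maps, and is at least the mean. If $\Pr[Y\ge a]\ge1-\delta$, then $\mathrm{CVaR}_\delta[Y]\ge a$. For all real $a$ and $\theta>0$,

$$\mathrm{CVaR}_\delta[Y]\le a+\frac{\mathbb E(Y-a)^+}{1-\delta},\qquad \mathrm{CVaR}_\delta[Y]\le\frac{\ln\mathbb Ee^{\theta Y}+L}{\theta}.\tag{1}$$

The second bound is the entropic bound of [1]. It follows from Jensen's inequality applied to the integral in Definition 2.1.

Fix $\beta\in[0,1)$. We scale costs so that a card costs $1-\beta$, which puts the break-even point at $1$. In a cycle of duration $T>0$, buying at time $x\in[0,\infty]$ costs $\beta T+(1-\beta)k(x,T)$, where

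$$k(x,T)=\begin{cases}x+1,&x<T,\\ T,&x\ge T.\end{cases}$$

The offline cost is $\mathrm{opt}(T)=\beta T+(1-\beta)\min\{T,1\}$. The *regret* of the cycle is $\xi(x,T)=k(x,T)-\min\{T,1\}$, which lies in $[0,\max\{T,1\}]$.

**Definition 2.2.** *In the **cycle model**, an input is a finite sequence $T_1,T_2,\dots$ of durations, and costs add. The purchase time $X_j$ in cycle $j$ may depend on the random seed and on $T_1,\dots,T_{j-1}$.*

*In the **expiring model** [9], an input is a finite sequence of fares $p_i>0$ at increasing times $t_i$. On seeing request $i$, the algorithm may buy a card valid during $[t_i,t_i+1)$. It then pays $\beta p_i$ if it holds a valid card, and $p_i$ otherwise.*

Inputs never depend on the seed. The total regret is $Z=(\mathrm{ALG}-\mathrm{OPT})/(1-\beta)$. We measure the horizon by the offline cost, as in [12].

**Definition 2.3.** *The optimal ratio at horizon $n$ is*

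$$\alpha^*(\delta,n)=\inf_{\mathrm{ALG}}\ \sup_{\sigma:\,\mathrm{OPT}(\sigma)=n}\frac{\mathrm{CVaR}_\delta[\mathrm{ALG}(\sigma)]}{n},$$

*where the algorithm may know $\delta$ and $n$.*

In the learning-augmented cycle model, cycle $j$ opens with a prediction $\tau_j>0$ of $T_j$. Following [10], consistency concerns expected cost and robustness concerns CVaR.

**Definition 2.4.** *An algorithm is **$c$-consistent** if, on every input, each cycle with $\tau_j=T_j$ has expected cost at most $c\cdot\mathrm{opt}(T_j)$. Define $\alpha_c^*(\delta,n)$ as in Definition 2.3, with the infimum over $c$-consistent algorithms and the supremum also over predictions.*

We require consistency in each cycle because an algorithm could otherwise discard all predictions after the first error. Let $R(c)=1+(1-\beta)b(c)$ be the optimal *risk-neutral* robustness for one cycle. This is the infimum, over $c$-consistent single-cycle algorithms, of the worst expected ratio over all $\tau$ and $T$.

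## 3. RESULTS

The answer is governed by one scalar equation. For $\theta>0$, put

$$u=\frac{\theta}{1-e^{-\theta}},\qquad h_r(T)=\min\{T,1\}+r\cdot\mathrm{opt}(T).$$

Let $r(\theta)$ be the unique $r\in(0,1)$ with

$$\int_0^\infty ue^{-uT}e^{\theta h_r(T)}\,dT=e^\theta.\tag{2}$$

The integral is elementary, and Section 4.1 proves existence and uniqueness. Define

$$r_0=\frac1{e-1+\beta},\qquad \rho(s)=\inf_{\theta>0}\Big\{r(\theta)+\frac s\theta\Big\},\qquad\rho(\infty)=1.$$

We begin with the algorithms that our lower bound will match.

**Theorem 3.1.** *In both models and for every $\theta>0$, there is an explicit online algorithm $A_\theta$ with $\mathbb Ee^{\theta Z}\le e^{\theta r(\theta)\mathrm{OPT}}$ on every input. Consequently, for every input and every $\delta$,*

$$\mathrm{CVaR}_\delta[A_\theta]\le\big(1+(1-\beta)r(\theta)\big)\mathrm{OPT}+\frac{(1-\beta)L}{\theta}.$$

For example, take $\beta=0$ and $\delta=0.95$. No single-cycle algorithm has ratio below $2-2^{-19}$ [5, Theorem 8]. Evaluating (2) gives $r(2)<0.725$, so $A_2$ has ratio below $1.85$ whenever $\mathrm{OPT}\ge12$.

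Our main result is that this family is asymptotically optimal at every risk level.

**Theorem 3.2.** *Fix $\beta\in[0,1)$. In both models,*

$$\alpha^*(\delta,n)=1+(1-\beta)\,\rho(L/n)-o(1)\qquad\text{as }n\to\infty,$$

*where the $o(1)$ term is nonnegative and uniform over $\delta\in[0,1)$.*

In the cycle model, $A_\theta$ draws its purchase times independently. Thus correlating the cycles, or reacting to realized costs, improves the optimal ratio by only $o(1)$. The theorem also yields a phase transition.

**Corollary 3.3.** *Let $s_*=\sup_{\theta>0}\theta(1-r(\theta))$. Then $\ln\frac{2-\beta}{1-\beta}\le s_*<\infty$, with equality on the left when $\beta\ge1-1/e$. If $n\to\infty$ and $L/n\to s$, then in both models $\alpha^*(\delta,n)$ tends to*

- *$e/(e-1+\beta)$ if $s=0$;*
- *a limit strictly below $2-\beta$ if $s<s_*$;*
- *the deterministic ratio $2-\beta$ if $s\ge s_*$.*

Finally, we determine how much risk sensitivity adds to the price of consistency.

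**Theorem 3.4.** *Fix $\beta\in[0,1)$ and $c>1$. In the cycle model, uniformly over $\delta$ as $n\to\infty$,*

$$\alpha_c^*(\delta,n)=1+(1-\beta)\,\Phi(L/n)+o(1),\qquad \Phi(s)=\max_{0\le t\le1}\big\{(1-t)\,b(c)+t\,\rho(s/t)\big\},$$

*where $t\rho(s/t)$ is read as $0$ at $t=0$.*

The adversary exploits the predictions for a fraction $1-t$ of the horizon, and concentrates all the bad luck in the remainder. Since $\rho\le1$, with equality on $[s_*,\infty]$, a dichotomy follows. If $R(c)\ge2-\beta$, the limiting CVaR-robustness equals $R(c)$ at every risk level. If $R(c)<2-\beta$, it exceeds $R(c)$ for every $s>0$. Also, $R(1+\lambda)=\Theta(1/\lambda)$ as $\lambda\to0$ (Section 4.4; see [14] for ski rental). Hence long horizons do not improve the order of the trade-off in [10, Theorem 3.4].

Our lower bounds are asymptotic, and we give no rate for their error terms. Two natural next steps are to find that rate and to extend Theorem 3.4 to expiring cards or unknown $n$.

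## 4. PROOFS

### 4.1 One cycle

We use the relations $u/(u-\theta)=e^\theta$ and $(u-\theta)(e^\theta-1)=\theta$. Splitting the integrals at $T=x$ shows that, for every $x\in[0,\infty]$,

$$\int_0^\infty ue^{-uT}e^{\theta k(x,T)}\,dT=e^\theta,\qquad\int_0^\infty e^{-T}\big(\xi(x,T)-r_0\,\mathrm{opt}(T)\big)\,dT=0.\tag{3}$$

The left side of (2) is finite, continuous, and strictly increasing in $r\in[0,1]$. Moreover, $h_0\le k(0,\cdot)$ and $h_1\ge k(1,\cdot)$, both strictly on $(0,1)$. By (3), equation (2) therefore has a unique root in $(0,1)$.

Write $r=r(\theta)$, $h=h_r$, and $g=u-\theta(1+r)$. Note that $h'=1+r$ on $(0,1)$ and $h'=\beta r$ on $(1,\infty)$. Define

$$y(x)=ur\int_0^{\min\{x,1\}}e^{gz}\,dz,\qquad S(x)=(1-y(x))\,e^{\theta(h(x)-x)}.$$

**Lemma 4.1.** *There is an atomless purchase time $X$ with $\Pr[X\ge x]=S(x)$. For every $T$, it satisfies*

$$\mathbb E\big[e^{\theta(X+1)};X<T\big]=y(T)e^{\theta h(T)},\qquad\mathbb Ee^{\theta\xi(X,T)}=e^{\theta r\,\mathrm{opt}(T)}.\tag{4}$$

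*Proof.* Let $G(x)=\int_0^\infty ue^{-uz}e^{\theta(h(x+z)-h(x))}dz$. Then $G\ge1$, $G(0)=e^\theta$ by (2), and $G$ is constant on $[1,\infty)$. Also $G'=(u-\theta h')G-u$ away from $1$. Hence the function $(e^\theta-G)/(e^\theta-1)$ vanishes at $0$, is constant on $[1,\infty)$, and solves

$$y'=(u-\theta h')y+u(h'-1).\tag{5}$$

On $(0,1)$ this reads $y'=gy+ur$, so the function is exactly the $y$ defined above. In particular $y\le1$, and (5) gives

$$S'=-(u-\theta)(h'-1+y)\,e^{\theta(h-x)}.$$

Thus $S$ decreases on $[0,1]$ from $S(0)=1$. For $x\ge1$ we have $S(x)=S(1)e^{-\theta(1-\beta r)(x-1)}$. So $S$ is a continuous survival function.

The derivative of $\mathbb Ee^{\theta k(X,T)}$ in $T$ is

$$e^{\theta T}\big(\theta S-(e^\theta-1)S'\big)=\theta h'e^{\theta h}.$$

Therefore $\mathbb Ee^{\theta k(X,T)}=e^{\theta h(T)}$, which is the second identity in (4). Subtracting $e^{\theta T}S(T)$ gives the first. ∎

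**Lemma 4.2.** *We have $r(\theta)\ge r_0$, and $r(\theta)\to r_0$ as $\theta\to0$. The function $\rho$ is continuous on $[0,\infty]$, with $\rho(0)=r_0$ and $\rho\le1$. It equals $1$ exactly on $[s_*,\infty]$, and $s_*$ satisfies the bounds in Corollary 3.3.*

*Proof.* By (4) and Jensen's inequality, $\mathbb E\xi(X,T)\le r\,\mathrm{opt}(T)$ for all $T$. The second identity in (3) then gives $r\ge r_0$.

Put $q=1-e^{-\theta}$. Since $G(1)=1/(1-\beta rq)$, we have $y(1)=(1-\beta r)/(1-\beta rq)$. Substituting this into $ure^g=gy(1)+ur$ and taking logarithms yields

$$\theta(1-r)+\frac\theta{e^\theta-1}=\ln\frac{1+(1-\beta)r}{r(1-\beta rq)}.\tag{6}$$

Letting $\theta\to0$ shows that $r\to r_0$.

The right side of (6) is at most $\ln f(r)$, where $f(r)=\frac1r+\frac1{1-\beta r}$ is bounded on $[r_0,1]$. Hence $s_*<\infty$, and so $r\to1$ as $\theta\to\infty$. Now (6) gives $\theta(1-r)\to\ln f(1)=\ln\frac{2-\beta}{1-\beta}$, which bounds $s_*$ from below. For $r<1$, the inequality $f(r)\le f(1)$ is equivalent to $\beta(2-\beta)r\ge1-\beta$. This holds for all $r\ge r_0$ when $\beta\ge1-1/e$, so then $s_*=\ln f(1)$.

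Letting $\theta\to\infty$ in the definition of $\rho$ gives $\rho\le1$. Equality holds exactly when $s\ge\theta(1-r(\theta))$ for all $\theta$. Finally, $\rho$ is concave, hence continuous on $(0,\infty)$. Continuity at $0$ follows from $r_0\le\rho(s)\le r(\sqrt s)+\sqrt s$. ∎

Corollary 3.3 follows from Lemma 4.2 and Theorem 3.2.

### 4.2 Proof of Theorem 3.1

By (1), it suffices to prove the moment bound. In the cycle model, $A_\theta$ uses independent copies of $X$, and the bound follows from (4).

**The algorithm for expiring cards.** Each run keeps an account $K$, initially $0$. When a request of fare $p$ arrives, let

$$W=\mathbb Ee^{\theta K},\qquad Y=\mathbb E\big[e^{\theta K};\text{ a valid card is held}\big]/W.$$

These expectations are over the seed, so they are determined by the input so far. We will see that $Y\le y(1)$ always holds. Since $y$ is strictly increasing on $[0,1]$, there is a unique $x\in[0,1]$ with $y(x)=Y$.

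A run with a valid card leaves $K$ unchanged. A run without one draws a fresh $X$ conditioned on $X\ge x$. If $X<x+p$, it buys a card and adds $X-x+1$ to $K$. Otherwise it pays the full fare and adds $p$ to $K$. (If $S(x)=0$, then $Y=1$ and no draw is needed.) Writing $P$ for the total fare, we have $\mathrm{ALG}\le\beta P+(1-\beta)K$.

**One request.** Weight each run by $e^{\theta K}$. Before the request, runs without a card have total weight $W(1-y(x))=We^{-\theta h(x)}e^{\theta x}S(x)$. Afterwards, those that still have no card have weight

$$We^{-\theta h(x)}\,(1-y(x+p))\,e^{\theta h(x+p)}.$$

By (4), those that just bought have weight

$$We^{-\theta h(x)}\big(y(x+p)e^{\theta h(x+p)}-y(x)e^{\theta h(x)}\big).$$

Adding the weight $Wy(x)$ of the earlier cardholders gives

$$W_{\rm new}=We^{\theta(h(x+p)-h(x))},\qquad Y_{\rm new}=y(x+p).$$

Expirations only lower $Y$, so $Y\le y(1)$ is preserved. With $d=\min\{p,1-x\}$, we have $Y_{\rm new}=y(x+d)$ and

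$$h(x+p)-h(x)=\beta rp+(1+(1-\beta)r)\,d\ \ge\ (1+r)d.\tag{7}$$

**The values $d$ sum to at most $1$ in every window $[t,t+1)$.** Let $D$ be their sum so far in the window. Let $\hat Y$ be the fraction of the weight that holds a card bought in the window. Such cards do not expire inside it. We show by induction that $D\le1$ and $\hat Y\ge y(D)$, starting from $D=\hat Y=0$.

At the next request, $y(x)=Y\ge\hat Y\ge y(D)$. Hence $D\le x$ and $D+d\le1$. Holders of older cards keep their weight during the request, so (7) gives

$$Y_{\rm new}-\hat Y_{\rm new}\le(y(x)-y(D))e^{-\theta(1+r)d}\le(y(x)-y(D))e^{gd}=y(x+d)-y(D+d).$$

Thus $\hat Y_{\rm new}\ge y(D+d)$, completing the induction.

**Comparison with the optimum.** Write $\mathrm{OPT}=\beta P+(1-\beta)K^*$, where $K^*$ is the number of cards plus the undiscounted fares in an optimal solution. The window bound and $d_i\le p_i$ give $\sum_id_i\le K^*$. By (7),

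$$\ln\mathbb Ee^{\theta K}\le\theta\big(\beta rP+(1+(1-\beta)r)K^*\big)=\theta(K^*+r\,\mathrm{OPT}).$$

Since $Z\le K-K^*$, the theorem follows. ∎

### 4.3 Proof of Theorem 3.2

We work in the cycle model and transfer the bound at the end.

The probability laws on $[0,\infty]$ form a weakly compact space. For each $T$, the function $\xi(\cdot,T)$ is bounded and lower semicontinuous. So a strict lower bound on $\mathbb E\xi(X,T)$, or on $\mathbb Ee^{\theta\xi(X,T)}$, defines an open set of laws. This lets the adversary work with finitely many durations.

**Lemma 4.3.** *Let $0\le r'<r(\theta)$. There is a finite set $\mathcal T$ of durations such that every law of $X$ has some $T\in\mathcal T$ with $\mathbb Ee^{\theta\xi(X,T)}>e^{\theta r'\mathrm{opt}(T)}$.*

*Proof.* If a law had no such $T>0$, it would satisfy $\mathbb Ee^{\theta k(X,T)}\le e^{\theta h_{r'}(T)}$ for all $T$. Integrating against $ue^{-uT}$ contradicts (2) and (3). So the open sets indexed by $T$ cover all laws, and we take a finite subcover. ∎

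The central step is the following tail bound.

**Proposition 4.4.** *Let $0<s<\infty$ and $0\le a<\rho(s)$. For all sufficiently large $N$, every algorithm has an input with $\mathrm{OPT}\le N$ and $\Pr[Z\ge aN]\ge e^{-sN}$.*

*Proof.* By continuity, choose $s'\in(0,s)$ and $a'$ with $a<a'<\rho(s')$. In particular $a'<1$.

A *move* against an algorithm consists of an input $\sigma$, a set $E$ of seeds with positive probability, and a number $z$ such that $Z(\sigma)\ge z$ on $E$. Its *vector* is

$$v=\big(z-a'\,\mathrm{OPT}(\sigma),\ \ s'\,\mathrm{OPT}(\sigma)+\ln\Pr[E]\big).$$

We want a long move whose vector is nearly nonnegative.

Moves can be composed. After a move, condition the seed on $E$ and consider the algorithm's behavior following the prefix $\sigma$. This is again a randomized online algorithm, so we can make a move against it. Concatenating the inputs, intersecting the events, and adding the numbers $z$ gives a move against the original algorithm. Its vector is the sum of the two vectors, and its input is still a fixed sequence.

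*Step 1: for each nonzero $w\in\mathbb R^2_+$, there is $B$ such that every algorithm admits a move with*

$$1/B\le\mathrm{OPT}(\sigma)\le B,\qquad\|v\|\le B,\qquad w\cdot v\ge1/B.\tag{8}$$

Up to scaling $w$, there are three cases.

*Case $w=(0,1)$.* Use one cycle of duration $1$, the set of all seeds, and $z=0$. Then $v=(-a',s')$.

*Case $w=(1,0)$.* Choose an integer $m$ with $1-1/m>a'$. Consider the events $X_1\in[\frac{i-1}m,\frac im)$ for $1\le i\le m^2$, together with $X_1\ge m$. One of them has probability at least $1/(m^2+1)$; call it $E$.

For the $i$th event, use one cycle with $T=i/m$, so that $\xi\ge\max\{T,1\}-1/m$ on $E$. For the last event, use $T=m$, so that $\xi=m-1$ on $E$. In both cases $z=(1-1/m)\,\mathrm{opt}(T)$ is valid. Since $1/m\le\mathrm{opt}(T)\le m$, we obtain (8).

*Case $w=(\theta,1)$ with $\theta>0$.* Since $a'<r(\theta)+s'/\theta$, we can choose $r'\in[0,r(\theta))$ with $\kappa:=\theta(r'-a')+s'>0$. Take $\mathcal T$ from Lemma 4.3, and let $\bar T=\max(\mathcal T\cup\{1\})$.

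Build $m$ cycles one at a time. Given the first $j-1$, reweight the seed distribution in proportion to $e^{\theta Z_{j-1}}$, where $Z_{j-1}$ is the regret so far. Choose $T_j$ by applying Lemma 4.3 to the law of $X_j$ under this reweighted distribution. Then

$$\mathbb Ee^{\theta Z_j}\ge e^{\theta r'\mathrm{opt}(T_j)}\,\mathbb Ee^{\theta Z_{j-1}},$$

so $\mathbb Ee^{\theta Z_m}\ge e^{\theta r'\mathrm{OPT}}$. Because $0\le Z_m\le m\bar T$, there is an integer $z\in[0,m\bar T]$ for which $E=\{z\le Z_m<z+1\}$ satisfies

$$\Pr[E]\,e^{\theta(z+1)}\ge\frac{e^{\theta r'\mathrm{OPT}}}{m\bar T+1}.\tag{9}$$

Taking logarithms gives

$$w\cdot v\ge\kappa\,m\min_{T\in\mathcal T}\mathrm{opt}(T)-\theta-\ln(m\bar T+1).$$

Fix $m$, independently of the algorithm, so that the right side is at least $1$. Then $z$ and $\mathrm{OPT}$ are bounded, $\mathrm{OPT}$ is bounded away from zero, and (9) bounds $\ln\Pr[E]$ from below. This proves (8).

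*Step 2: one constant suffices for all directions.* A move satisfying (8) has $w'\cdot v\ge0$ whenever $\|w'-w\|<1/B^2$. Finitely many such neighborhoods cover the unit vectors of $\mathbb R_+^2$. Hence there is a single $B$ such that, for every $w\in\mathbb R^2_+$, every algorithm admits a move with $1/B\le\mathrm{OPT}\le B$, $\|v\|\le B$, and $w\cdot v\ge0$.

*Step 3: steering.* This step is Blackwell's argument [4]. Let $V$ be the sum of the vectors so far, and let $V^-=\max\{-V,0\}$ coordinatewise. Choose the next move with $w=V^-$. Since $\|V^-\|$ is the Euclidean distance from $V$ to $\mathbb R^2_+$,

$$\|(V+v)^-\|^2\le\|V^--v\|^2\le\|V^-\|^2+B^2.$$

Continue while the total offline cost is at most $N-B$. We stop after at most $BN$ moves, with $N-B<\mathrm{OPT}\le N$ and $\|V^-\|\le B^{3/2}\sqrt N$. The composed move therefore has

$$z\ge a'(N-B)-B^{3/2}\sqrt N,\qquad\ln\Pr[E]\ge-s'N-B^{3/2}\sqrt N.$$

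For large $N$, these are at least $aN$ and $-sN$, respectively. ∎

We also need a bound that uses only a constant amount of probability.

**Lemma 4.5.** *Let $0<b'<r_0$. There is $p_0>0$ such that, for all large $N$, every algorithm has an input with*

$$\mathrm{OPT}\le N,\qquad\mathbb EZ\ge b'N,\qquad\Pr[Z\ge b'N]\ge p_0.$$

*The same holds for $c$-consistent algorithms whenever $0<b'<b(c)$.*

*Proof.* Choose $b''>b'$ below $r_0$ in the first case, and below $b(c)$ in the second. In the first case, (3) shows that every law has a $T$ with $\mathbb E\xi(X,T)>b''\mathrm{opt}(T)$.

In the second case, the definition of $b(c)$ gives a prediction $\tau$ for which this is true of every law that is $c$-consistent at $\tau$. These laws form a closed set. Predict $\tau$ in every cycle. The law of each $X_j$ then lies in this set, since the next duration could be $\tau$.

In both cases, compactness lets us choose $T$ from a fixed finite set. Choose each $T_j$ in this way for the law of $X_j$, stopping before $\mathrm{OPT}$ exceeds $N$. For a constant $B$, we get $\mathbb EZ\ge b''(N-B)$ and $0\le Z\le BN$. For large $N$, it follows that $\mathbb EZ\ge b'N$ and

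$$\Pr[Z\ge b'N]\ge\frac{\mathbb EZ-b'N}{BN}\ge\frac{b''-b'}{2B}.\qquad∎$$

**Completing the proof in the cycle model.** Theorem 3.1 gives $\alpha^*(\delta,n)\le1+(1-\beta)\rho(L/n)$. Since $\rho$ is continuous on the compact set $[0,\infty]$, it suffices to prove the lower bound along sequences with $n\to\infty$ and $L/n\to s\in[0,\infty]$. Put $N=n-1$.

If $s>0$, take any $s'\in(0,s)$ and $0\le a<\rho(s')$. For large $n$, Proposition 4.4 gives an input with $\Pr[Z\ge aN]\ge e^{-s'N}\ge1-\delta$, so $\mathrm{CVaR}_\delta[Z]\ge aN$. If $s=0$, use the bound on the mean in Lemma 4.5. In either case, every algorithm has an input with

$$\mathrm{OPT}\le n-1,\qquad\mathrm{CVaR}_\delta[Z]\ge(\rho(s)-o(1))\,n.\tag{10}$$

Append cycles of duration at most $1$ until $\mathrm{OPT}=n$. This cannot decrease $Z$.

**Transfer to the expiring model.** Fix an algorithm for expiring cards. Represent cycle $j\ge1$ by a burst of $\lceil2^jT_j\rceil$ requests of fare $2^{-j}$, with the $i$th request at time $2j+1-1/i$. A card bought in a burst covers the rest of that burst and expires before the next one.

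Let $X_j$ be the total fare that the algorithm would pay in burst $j$ before its first purchase there, if that burst never ended. This depends only on the seed and $T_1,\dots,T_{j-1}$, so it defines a cycle algorithm. Since $k(x,T)$ is nondecreasing in $T$, the cycle algorithm never pays more than the original one.

Rounding the durations raises $\mathrm{OPT}$ by at most $\sum_j2^{-j}\le1$. Thus the input in (10) yields a request sequence with $\mathrm{OPT}\le n$, whose regret is smaller by at most $1/(1-\beta)$ for every seed. Append widely spaced requests of fare at most $1$ until $\mathrm{OPT}=n$. Each costs the algorithm at least its fare, so the regret does not decrease. ∎

### 4.4 Proof of Theorem 3.4

**Properties of $b$.** By (3), $b(c)\ge r_0$. Put $\gamma=(c-1)/(1-\beta)$. Buying at time $1$ when $\tau\le1$, and at time $\min\{\gamma,1\}$ otherwise, is $c$-consistent and shows that $b(c)\le\max\{1,1/\gamma\}$. Mixing algorithms shows that $b$ is convex, so it is continuous on $(1,\infty)$.

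For the lower bound on $R$ quoted in Section 3, let $\mu=\gamma(1+\beta)$ and suppose $\mu\le1/4$. Consistency at $\tau=2$ forces $\mathbb E\min\{X,1\}\le\mu$, so $\Pr[X<2\mu]\ge1/2$. The duration $T=2\mu$ then has expected regret at least $1/4$. Hence $b(c)\ge1/(8\mu)$, and $R(1+\lambda)=\Theta(1/\lambda)$.

Write $b=b(c)$. The function $t\rho(s/t)$ is continuous on $[0,1]\times[0,\infty]$, so $\Phi$ is continuous on $[0,\infty]$.

**Lower bound.** As before, suppose that $L/n\to s$. If $s=0$, then $\Phi(0)=b$, and the bound on the mean in Lemma 4.5 suffices after padding.

Otherwise, fix $t\in(0,1)$, $s'\in(0,s)$, $0<b'<b$, and $0\le a<\rho(s'/t)$. Lemma 4.5 gives a prefix of offline cost at most $(1-t)n$, and an event of probability at least $p_0$ on which its regret is at least $b'(1-t)n$.

Condition the seed on this event, and fix all later predictions to be $1$. Apply Proposition 4.4 to the resulting algorithm, with $N=tn$ and exponent $s'/t$. The proposition holds for every algorithm, so it does not matter that conditioning may destroy consistency. For large $n$, the combined input satisfies

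$$\Pr\big[Z\ge((1-t)b'+ta)\,n\big]\ge p_0e^{-s'n}\ge1-\delta.$$

Pad the input to $\mathrm{OPT}=n$, and take the supremum over the parameters.

**Upper bound.** Fix $\varepsilon>0$. By continuity of $b$, there is a single-cycle algorithm with consistency strictly below $c$ and $\mathbb E\xi\le(b+\varepsilon)\,\mathrm{opt}$ for all $\tau$ and $T$. Replacing its purchase time $X$ by $\min\{X,M\}$ multiplies its cost by at most $1+1/M$. For large $M\ge1$, we therefore obtain a *base algorithm* with consistency $c'<c$ and

$$0\le\xi\le M,\qquad\mathbb E\xi\le(b+2\varepsilon)\,\mathrm{opt}.$$

For sufficiently small $\eta>0$, convexity gives

$$\mathbb Ee^{\eta\xi}\le1+\frac{e^{\eta M}-1}{M}\,\mathbb E\xi\le e^{\eta(b+3\varepsilon)\mathrm{opt}}.$$

Run the base algorithm independently in each cycle. Then $e^{\eta(Z-(b+3\varepsilon)\mathrm{OPT})}$, evaluated on successive prefixes, is a nonnegative supermartingale. By the maximal inequality, the probability that $Z$ ever exceeds $(b+3\varepsilon)\mathrm{OPT}+H$ is at most $e^{-\eta H}$. Choose $H>0$ with $2e^{-\eta H}\le c-c'$, and choose $\theta_0$ with $r(\theta_0)\le r_0+\varepsilon$.

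If this threshold is exceeded at the end of a cycle, switch permanently to $A_\theta$ with fresh randomness. Write the offline cost so far as $(1-t)n$. If $t\le0$, use $\theta=\theta_0$. Otherwise choose $\theta\ge\theta_0$ with

$$t\,r(\theta)+\frac L{n\theta}\le t\,\rho\Big(\frac L{tn}\Big)+2\varepsilon.$$

Such a $\theta$ exists: take an $\varepsilon$-minimizer, and raise it to $\theta_0$ if necessary.

The expected ratio of $A_\theta$ in any cycle is at most $2$, by (4) and Jensen's inequality. So a correctly predicted cycle has expected ratio at most $c'+2e^{-\eta H}\le c$, and the combined algorithm is $c$-consistent.

Now fix an input with $\mathrm{OPT}=n$, and put

$$z_0=(\Phi(L/n)+5\varepsilon)\,n+H+M.$$

A run that uses the base algorithm in every cycle has $Z\le z_0$, since $\Phi\ge b$. In any other run, the regret up to the switch is at most $(b+3\varepsilon)(1-t)n+H+M$. Conditional on the history up to the switch, Theorem 3.1 and Markov's inequality show that the remaining regret $Z'$ satisfies

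$$\Pr\big[Z'>r(\theta)\,tn+L/\theta+z\big]\le(1-\delta)e^{-\theta_0z}\qquad(z\ge0).$$

Hence $\Pr[Z>z_0+z]\le(1-\delta)e^{-\theta_0z}$, and (1) gives $\mathrm{CVaR}_\delta[Z]\le z_0+1/\theta_0$. The constants $H$, $M$, and $\theta_0$ do not depend on $\delta$ or $n$. Letting $n\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎
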